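# When Period-by-Period Deep Learning Must Overfit: Minimax Limits in Conditional Asset Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately mispricing can be estimated when a separate model is fitted to each of $T$ cross-sections of $N$ returns and the fitted models are then combined in an arbitrary way. The setting is a latent factor model with Gaussian errors and many exogenous characteristics. Alphas and betas are stable over the window and lie in a sufficiently smooth compositional class that contains index models, and $T$ is at most a certain power of $N$.

We show that, below the detection limit of one cross-section, a fitted model of $B$ bits is worth no more than order $B$ raw returns. In a long enough window, the accuracy of pooled estimation therefore requires the fitted models to memorize order $N$ bits of pure noise per period. This rules out the under-parametrized networks of the existing theory when their fits are recorded at finite precision. The lower bound allows any persistence in the characteristics. When they are independent over time, we match it up to constants. For index models we then obtain, up to logarithms, the minimax risk at every model size from the conventional one upward. It has two descents separated by a plateau, and the second ends at the interpolation threshold.

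**Key words:** factor pricing model, neural network, overfitting, double descent, alphas, distributed estimation

## 1 Introduction

Fan, Ke, Liao and Neuhierl (2022), henceforth FKLN, separate mispricing from compensation for risk by fitting a neural network to each month's cross-section. They then apply time averaging, principal components and a final network to the fitted values. They also argue, by a simulation of double descent, that overfitting the monthly networks may be justified. Their theorems, however, require each network to be much smaller than the cross-section. This leaves open how large the monthly networks should be, and what is lost by keeping them small.

In this paper we answer these questions for all monthly learners and all ways of combining them. Let $\mathcal R(n)=n^{-2\nu/(2\nu+1)}$ be the usual squared error of deep learning from $n$ observations, where $\nu$ is smoothness divided by intrinsic dimension. Set $N_*\approx N^{1+1/(4\nu+1)}$. Then $\mathcal R(N_*)$ is, up to logarithms, the squared size at which a signal becomes detectable in one cross-section. We assume Gaussian errors, sufficiently many exogenous and uniformly distributed characteristics, a class that contains index models, $\nu>1/4$, and $T\le N^a$ for some $a<2\nu$.

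Our main result is that if each monthly fit can be stored in $B$ bits, then the worst-case squared error for mispricing is at least of order

$$\mathcal R(N_*+TB).$$

The pooled benchmark is $\mathcal R(NT)$. Once $T$ is large relative to $N_*/N$, reaching it requires $B$ of order $N$. Size alone is not enough. For models of any polynomial size, the bound holds with $B$ replaced by one plus the information that the fit retains about the idiosyncratic errors when there is no mispricing. In this sense overfitting is necessary.

The reason is as follows. A learner can compress a cross-section efficiently if it knows which features matter. A weak anomaly does not reveal its features in a single month, so the learner must keep information about all candidate features at once. Up to a constant, it cannot do this better than by keeping individual returns.

With characteristics that are independent over time, we obtain three further results. The bound is attained up to constants when $T\min(B,N)\ge N_*$ and $\log^2N\le B\le N$, even though the factors are latent. For index models we find the risk, up to logarithms, at every size from the conventional one upward. Finally, under a further polynomial bound on $T$, averaging monthly fits of any size cannot pass the detection limit. Both overfitting within periods and learning across periods are then needed.

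### Related Literature

Rates for deep networks over compositional classes are due to Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021). In asset pricing, Chen et al. (2021) study period-by-period regressions on a fixed sieve, and Liao et al. (2025) study pooled networks. The debate on complexity in return prediction (Kelly et al., 2024; Guo et al., 2026) concerns the performance of particular ridge-type estimators. We ask instead what every estimator built from monthly fits must do.

The closest work is on estimation under communication constraints (Zhang et al., 2013). Zhu and Lafferty (2018) and Szabó and van Zanten (2020) treat classical smoothness classes, where the basis is known. There, about $(NT)^{1/(2\nu+1)}$ bits per sample suffice for the pooled rate, which is polynomially fewer than $N$ in our range. Our first descent is their intermediate rate. The plateau and the second descent come from feature learning and, to our knowledge, are new.

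Shamir (2014) and Braverman et al. (2016) showed that an unknown sparse support makes communication scale with the ambient dimension, and we owe the idea of hiding the relevant directions to them. Here the hidden object is a whole space of functions. Each signal in it is easy to detect when known, and only their mixture is invisible. Lemma A.1 handles this situation.

Memorization has been shown to be necessary in other problems by Feldman (2020), Brown et al. (2021), Cheng et al. (2022) and Feldman et al. (2025). In our problem the final estimator can be small, and it is the intermediate fits that must memorize. Averaging undersmoothed fits is optimal for kernel ridge regression (Zhang et al., 2015). Our contrary result for index models uses a bias–variance argument in the manner of Derumigny and Schmidt-Hieber (2023).

## 2 The Model

### 2.1 The conditional factor pricing model

Over a window of $T$ periods, excess returns satisfy

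$$y_{it}=m_t(\mathbf x_{it})+e_{it},\qquad m_t=g_\alpha+g_\beta'\mathbf F_t,\qquad i\le N,\ t\le T. \tag{2.1}$$

Here $\mathbf x_{it}\in[0,1]^d$ contains the characteristics known at the start of period $t$, and $m_t$ is the spot expected return. The vector $\mathbf F_t\in\mathbb R^K$ is the sum of the risk premia and the factor shocks. It is treated as an unknown parameter, and $K$ is known. This is the model of FKLN with stable functions and with alphas and betas fully explained by characteristics. Lower bounds for it apply to any larger model.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. For matrices and operators, $\|\cdot\|$ is the operator norm. The Euclidean norm is $|\cdot|$.

Fix a smoothness $\kappa>0$ and an intrinsic dimension $s$, and put $\nu=\kappa/s$. The class of index models is

$$\mathcal G_{\rm ind}=\{\mathbf x\mapsto g(\mathbf A\mathbf x):\ \mathbf A\in[-1,1]^{s\times d},\ \|g\|_{C^\kappa(\mathbb R^s)}\le1\},$$

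where $C^\kappa$ is the Hölder space. We allow any uniformly bounded class $\mathcal G\supset\mathcal G_{\rm ind}$ whose covering numbers satisfy

$$\log\mathcal N(\epsilon,\mathcal G,\|\cdot\|_\infty)\le C_0\epsilon^{-1/\nu},\qquad 0<\epsilon\le1. \tag{2.2}$$

This includes $\mathcal G_{\rm ind}$ itself. It also includes compositions of a bounded number of Hölder functions of smoothness at least one, provided the component with the smallest ratio of smoothness to dimension has parameters $(\kappa,s)$ and can act on linear indices.

The parameter space $\Theta$ consists of all $(g_\alpha,g_\beta,\mathbf F)$ such that:

- $g_\alpha$ and the entries of $g_\beta$ belong to $\mathcal G$, and $\int g_\alpha g_\beta=0$;
- $\max_t|\mathbf F_t|\le C_0$;
- the eigenvalues of $\int g_\beta g_\beta'$ and of $\mathbf S_F=T^{-1}\sum_t(\mathbf F_t-\bar{\mathbf F})(\mathbf F_t-\bar{\mathbf F})'$ are at least $c_0>0$.

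The risk of an estimator is $\sup_\Theta\mathbb E\|\widehat g_\alpha-g_\alpha\|^2$.

### 2.2 Period-by-period procedures

Let $W$ collect the characteristics of all periods, together with any other variables that are independent of the errors, such as shared random seeds. Its law does not depend on the parameter.

A *period-by-period procedure* has two stages. First, for each $t$ it computes a summary $M_t$ from the return vector $\mathbf y_t$ and $W$, possibly with independent randomization. Second, it computes $\widehat g_\alpha$ from $(M_1,\dots,M_T,W)$. Both stages are otherwise unrestricted. The summary $M_t$ cannot use the returns or fits of other periods, so warm starts are excluded.

The procedure has *capacity* $B$ if, given $W$, each $M_t$ takes at most $e^B$ values. We use natural logarithms throughout. Let $\mathcal E(B)$ be the smallest risk among procedures of capacity $B$, and let $\mathcal E(\infty)$ be the smallest risk among all estimators.

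To measure overfitting, fix a reference point $\vartheta_0=(0,g_\beta^0,\mathbf F^0)\in\Theta$ and define

$$\mathsf{Mem}=\frac1T\sum_{t=1}^T I(\mathbf e_t;M_t\mid W),$$

where the mutual information is computed under $\vartheta_0$. Thus $\mathsf{Mem}$ is the amount of pure noise that a fit retains, and $\mathsf{Mem}\le B$.

## 3 The Methodology

We describe two procedures. They serve to establish the attainable rates, and we make no claim about their computational cost.

### 3.1 From spot returns to mispricing

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_J)'$ be an orthonormal basis for the span of a fixed, sufficiently fine finite net of $\mathcal G$. In each period, average $\boldsymbol\phi(\mathbf x_{it})y_{it}$ over the assets $i>N/2$. Round these managed portfolio returns to the nearest point $\mathbf w_t$ of a fixed finite grid, taken sufficiently large and fine. Define the weights $v_{t0}=1$ and $v_{tj}=w_{tj}-\bar w_j$ for $1\le j\le J$, and put

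$$\mu_j=\frac1T\sum_tv_{tj}m_t,\qquad 0\le j\le J.$$

Then $\mu_0=g_\alpha+g_\beta'\bar{\mathbf F}$, while $\mu_1,\dots,\mu_J$ lie exactly in the span of $g_\beta$.

Given estimates $\widehat\mu_j$, let $\widehat\Pi$ be the projection on the $K$ leading left singular functions of $(\widehat\mu_1,\dots,\widehat\mu_J)$. We estimate mispricing by

$$\widehat g_\alpha=(I-\widehat\Pi)\widehat\mu_0. \tag{3.1}$$

Let $\mathcal G^+$ be the set of combinations of $K+1$ elements of $\mathcal G$ with bounded coefficients, the bound being large enough that it contains every $m_t$ and $\mu_j$. *Least squares on $n$ observations* will mean least squares over a smallest $\mathcal R(n)^{1/2}$-net of $\mathcal G^+$ in the sup norm, chosen inside $\mathcal G^+$.

### 3.2 Memorizing within periods and learning across them

**Algorithm 3.1.** Let $n=\lfloor c\min(B,N)\rfloor$ for a small constant $c\le1/2$.

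**S1. Memorize.** Store $\mathbf w_t$ and the integers $\tilde y_{it}=\lfloor y_{it}+U_{it}\rfloor$ for $i\le n$, where the $U_{it}$ are independent and uniform on $[0,1]$. If $\sum_{i\le n}|\tilde y_{it}|>C_1n$, for a large constant $C_1$, store zeros in their place.

**S2. Learn.** For each $j$, obtain $\widehat\mu_j$ by least squares of $v_{tj}\tilde y_{it}$ on $\mathbf x_{it}$ over all $nT$ stored observations.

**S3. Decompose.** Apply (3.1).

The stored values can be held by a ReLU network with $O(n)$ weights (Zhang et al., 2017). Also, the summary in S1 can be computed from any network that interpolates the cross-section.

### 3.3 Learning within periods and averaging across them

The second procedure is for $\mathcal G=\mathcal G_{\rm ind}$ and has a tuning parameter $k\le N$. Round $2K+2$ index matrices to a grid of mesh $N^{-C}$. For each choice, take the sums of piecewise polynomials of these indices, of degree $\lfloor\kappa\rfloor$, on cubes of side $k^{-1/s}$. This gives a family $\mathcal V$ of polynomially many linear spaces of dimension $O(k)$. Every difference of two elements of $\mathcal G^+$ is within $O(k^{-\nu})$ of one of them.

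**Algorithm 3.2.** In each period, split the assets $i\le N/2$ into three nearly equal parts.

**S1. Pilot.** Fit $\tilde m_t$ by least squares on the first part. For $V\in\mathcal V$ with orthonormal basis $\boldsymbol\varphi_V$, let $\widehat{\mathbf a}_V(S)$ be the average of $\{y_{it}-\tilde m_t(\mathbf x_{it})\}\boldsymbol\varphi_V(\mathbf x_{it})$ over a set $S$ of assets.

**S2. Detect.** Divide the second part into $\lceil C\log N\rceil$ pairs of disjoint blocks $(S,S')$ of equal size. Choose $\widehat V$ to maximize the median of $\widehat{\mathbf a}_V(S)'\widehat{\mathbf a}_V(S')$ over the pairs.

**S3. Compress.** Compute $\widehat{\mathbf a}_{\widehat V}$ on the third part. Set it to zero if its norm exceeds $N$, and round its entries toward zero to multiples of $N^{-2}$. Keep $\ell=\min(\dim\widehat V,\lfloor cB/\log N\rfloor)$ entries chosen uniformly at random, multiply them by $\dim\widehat V/\ell$, and set the others to zero. Call the result $\check{\mathbf a}$. Store $\mathbf w_t$ and $\widehat m_t=\tilde m_t+\boldsymbol\varphi_{\widehat V}'\check{\mathbf a}$.

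**S4. Average and decompose.** Apply (3.1) to $\widehat\mu_j=T^{-1}\sum_tv_{tj}\widehat m_t$.

## 4 Asymptotic Theory

The results involve two quantities:

$$\mathcal R(n)=n^{-2\nu/(2\nu+1)},\qquad N_*=(N^2\log N)^{(2\nu+1)/(4\nu+1)}.$$

Up to a logarithm, $\mathcal R(N_*)$ equals $N^{-4\nu/(4\nu+1)}$, the squared rate of nonparametric signal detection (Ingster and Suslina, 2003). All statements are for sufficiently large $N$. The constants $c,C>0$ do not depend on $N$, $T$, $B$ or the procedure.

**Assumption 4.1** (Sampling). *The errors $e_{it}$ are independent standard normal variables, independent of the characteristics. For each $t$, the $\mathbf x_{it}$ are independent across $i$ and uniform on $[0,1]^d$.*

**Assumption 4.2** (Dimensions). *(i) $\nu>1/4$ and $d>2\kappa+s/2$. (ii) $T\le N^a$ for a fixed $a<2\nu$. (iii) The reference point $\vartheta_0\in\Theta$ has loadings $g_\beta^0$ that do not depend on the first $s$ characteristics.*

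Part (i) implies $d>s$. A point as in (iii) exists when $T>K$ and $c_0$ is small: take the loadings to be small multiples of $\cos(2\pi jx_d)$, $j\le K$.

**Assumption 4.3** (Serial independence). *The cross-sections of characteristics are independent over time.*

Our main theorem does not use Assumption 4.3. It covers characteristics that move slowly or not at all.

**Theorem 4.1** (Limit of period-by-period learning). *Suppose Assumptions 4.1 and 4.2 hold, and fix $b\ge1$. Every period-by-period procedure of capacity at most $N^b$ satisfies*

$$\sup_\Theta\mathbb E\|\widehat g_\alpha-g_\alpha\|^2\ \ge\ c\,\mathcal R\big(N_*+T(1+\mathsf{Mem})\big).$$

*Moreover, $\mathcal E(B)\ge c\,\mathcal R(N_*+TB)$ for all $B\ge1$. Both bounds hold even if the loadings and factors are known to equal $(g_\beta^0,\mathbf F^0)$.*

The next theorem shows that the bound is sharp.

**Theorem 4.2** (Exact rate and necessity of overfitting). *Suppose Assumptions 4.1–4.3 hold. Then $\mathcal E(\infty)\asymp\mathcal R(NT)$. If $B\ge\log^2N$ and $T\min(B,N)\ge N_*$, then*

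$$\mathcal E(B)\asymp\mathcal R\big(T\min(B,N)\big),$$

*and Algorithm 3.1 attains this rate. If $NT/N_*\to\infty$, then:*

*(i) $\mathcal E(B)=O(\mathcal E(\infty))$ if and only if $\liminf B/N>0$;*

*(ii) every procedure of capacity at most $N^b$ whose risk is $O(\mathcal E(\infty))$ has $\liminf\mathsf{Mem}/N>0$.*

We now specialize the lower bound to neural networks.

**Corollary 4.1** (Under-parametrized networks). *Suppose Assumptions 4.1 and 4.2 hold. In each period, let a network be fitted to that period's data from a class of pseudo-dimension $p\ge1$. Let its $N$ fitted values be rounded to a fixed grid of at most $N^b$ points. Then every estimator computed from these values and the characteristics has risk at least*

$$c\,\mathcal R(N_*+Tp\log N).$$

After their first step, the algorithms of FKLN use only fitted values and characteristics. The corollary therefore applies to them at finite precision, including their final network. Their complexity term $\delta_T^2=p\log(NT)/N$ enters their bounds as an estimation error and is assumed to vanish. Since $Tp\log N\asymp\delta_T^2NT$, it also bounds the fraction of the panel that can be used below the detection limit. When $NT/N_*\to\infty$, their size condition excludes the rate $\mathcal R(NT)$.

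For index models, we can also describe what happens above the detection limit.

**Theorem 4.3** (The two descents). *Suppose Assumptions 4.1–4.3 hold, $\mathcal G=\mathcal G_{\rm ind}$, and $B\ge N^{1/(2\nu+1)}\log N$. Then*

$$c\,\Delta(B)\le\mathcal E(B)\le C\Delta(B)\log^{3/2}N,$$

*where*

$$\Delta(B)=(NTB)^{-\nu/(\nu+1)}+\mathcal R(N_*+TB)+\mathcal R(NT).$$

Up to a logarithm, the smallest $B$ allowed here is the conventional size for fitting one cross-section. For $NT\ge N_*$, and ignoring logarithms, the theorem gives the following phases.

| Range | Minimax risk | Phase |
|---|---|---|
| $TB\le N^{3/(4\nu+1)}$ | $(NTB)^{-\nu/(\nu+1)}$ | first descent, by feature learning |
| $N^{3/(4\nu+1)}\le TB\le N_*$ | $N^{-4\nu/(4\nu+1)}$ | plateau at the detection limit |
| $N_*\le TB\le NT$ | $(TB)^{-2\nu/(2\nu+1)}$ | second descent, by memorization |
| $B\ge N$ | $(NT)^{-2\nu/(2\nu+1)}$ | pooled rate |

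There is no peak between the descents, because an optimal procedure can ignore spare capacity. In a long window the conventional size may already lie beyond the first descent.

For example, take $\kappa=2$, $s=1$, $d\ge5$ and $T=N^{1/2}$. These are roughly the proportions of the 60-month windows with about 4,000 firms used by FKLN. Up to logarithms, the risk stays at $N^{-8/9}$ as $B$ grows from $N^{1/5}$ to $N^{11/18}$. It then falls to $N^{-6/5}$ at $B=N$.

Signals below the detection limit are the economically natural case. The quantity $N\|g_\alpha\|^2$ is approximately the squared one-period Sharpe ratio of the arbitrage portfolio. If it is bounded, the first descent disappears.

**Corollary 4.2** (No near-arbitrage). *Suppose Assumptions 4.1–4.3 hold with $\nu>1/2$, and restrict $\Theta$ by $N\|g_\alpha\|^2\le1$. Then, for all $B\ge\log^2N$,*

$$\mathcal E(B)\asymp\min\big\{N^{-1},\ \mathcal R(T\min(B,N))\big\}.$$

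Thus no procedure improves in order on the better of two simple rules: reporting zero mispricing, and storing raw returns.

Finally, the learning step in Algorithm 3.1 cannot be replaced by an average.

**Theorem 4.4** (Averaging stops at the plateau). *Suppose Assumptions 4.1–4.3 hold and $T\le N^{d/(4\kappa+s)}$. Let $\widehat g_\alpha=T^{-1}\sum_t\widehat g_t$, where $\widehat g_t$ is any function estimate, of unlimited size, computed from the returns and characteristics of period $t$. Then its risk is at least $cN^{-4\nu/(4\nu+1)}$, even if the loadings and factors are known to equal $(g_\beta^0,\mathbf F^0)$.*

## 5 Conclusion

In the model studied here, a monthly fit can help to estimate weak mispricing only to the extent that it retains that month's noise. This gives a reason to overfit that does not depend on any architecture or training algorithm. It also shows that the feature learning has to take place after the periods have been combined.

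Our results concern worst-case rates for fits that are trained separately. We have not determined the limits for warm-started networks, for characteristics that depend on past errors, or for functions that drift within the window. We also have no matching upper bound for persistent characteristics.

## A Technical proofs

### A.1 An information inequality for hidden subspaces

Write $D$ for Kullback–Leibler divergence and $\gamma$ for the standard Gaussian law in any dimension. We use the entropy form of the Gaussian Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). If $\mathbf P_j\mathbf P_j'=I$ for each $j$ and $\sum_j\mathbf P_j'\mathbf P_j\preceq\Lambda I$, then every random vector $\boldsymbol\xi$ satisfies

$$\sum_jD(\mathrm{law}(\mathbf P_j\boldsymbol\xi)\,\|\,\gamma)\le\Lambda\,D(\mathrm{law}(\boldsymbol\xi)\,\|\,\gamma). \tag{A.1}$$

The inequality is usually stated for weighted projections that sum to the identity. The form above follows by adding the rank-one terms in the spectral decomposition of $\Lambda I-\sum_j\mathbf P_j'\mathbf P_j$.

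**Lemma A.1.** *Let $\mathbf G$ be a random $N\times k$ matrix with $\|\mathbf G\|\le1$, let $\boldsymbol\theta$ be uniform on $\{-1,1\}^k$, and let $\mathbf e\sim\gamma$, all independent. Let $M$ be generated from $\mathbf y=\rho\mathbf G\boldsymbol\theta+\mathbf e$ by a fixed randomized rule with at most $e^B$ values. Let $I_0$ be the value of $I(\mathbf y;M)$ when $\rho=0$. Then:*

*(a) $I(\boldsymbol\theta;M\mid\mathbf G)\le4\rho^2B$.*

*(b) If $1\le q\le k$ and $k\rho^4q\le1$, then for an absolute constant $C$,*

$$I(\boldsymbol\theta;M\mid\mathbf G)\le C\rho^2\big\{\|\mathbb E\,\mathbf G\mathbf G'\|\,I_0+(B+q)e^{-q}\big\}.$$

*Proof.* Represent the model as

$$\mathbf Z=\rho\boldsymbol\theta+\boldsymbol\zeta,\qquad\mathbf y=\mathbf G\mathbf Z+(I-\mathbf G\mathbf G')^{1/2}\tilde{\mathbf e},$$

with independent standard Gaussian vectors $\boldsymbol\zeta$ and $\tilde{\mathbf e}$. Given $\mathbf G$, we have a Markov chain $\boldsymbol\theta\to\mathbf Z\to M$, and the law $P_{M|\mathbf Z}$ does not depend on $\rho$. Steps 1 and 2 are conditional on $\mathbf G$.

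**Step 1. Contraction.** This is a strong data processing inequality, tensorized in the usual way (Ahlswede and Gács, 1976). Put $V_l=(M,\mathbf Z_{<l})$. Given $\mathbf Z_{<l}$, the vector $\boldsymbol\theta_{<l}$ is independent of $(\theta_l,M)$. The chain rule therefore gives

$$I(\boldsymbol\theta;M)\le\sum_lI(\theta_l;V_l),\qquad I(\mathbf Z;M)=\sum_lI(Z_l;V_l).$$

Bound the divergence by the $\chi^2$ distance and use the Markov chain $\theta_l\to Z_l\to V_l$. This yields

$$I(\theta_l;V_l)\le\mathbb E\big(\mathbb E[\theta_l\mid V_l]\big)^2=\mathbb E\big(\mathbb E[\tanh(\rho Z_l)\mid V_l]\big)^2.$$

The variable $\tanh(\rho Z_l)$ is symmetric and is at most $\min(1,|\rho Z_l|)$ in absolute value. Hence it is sub-Gaussian with variance proxy $\min\{1,\rho^2(1+\rho^2)\}\le2\rho^2$. By the Donsker–Varadhan formula, the last expectation is at most $4\rho^2I(Z_l;V_l)$. Summing over $l$,

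$$I(\boldsymbol\theta;M)\le4\rho^2I(\mathbf Z;M). \tag{A.2}$$

Since $I(\mathbf Z;M)\le B$, this proves (a).

**Step 2. Change of measure.** A superscript $0$ denotes the case $\rho=0$. The likelihood ratio of $\mathbf Z$ with respect to that case is

$$L(\mathbf Z)=\prod_le^{-\rho^2/2}\cosh(\rho Z_l)\le\exp\{\rho^2(|\mathbf Z|^2-k)/2\}.$$

The conditions in (b) imply $|\rho|\le1$. By Bernstein's inequality, the event $E=\{|\mathbf Z|^2\le k+k\rho^2+C\sqrt{kq}\}$ has probability at least $1-e^{-q}$. On $E$ we have $L\le C$, because $k\rho^4q\le1$. With $H$ denoting entropy,

$$I(\mathbf Z;M)\le H(1_E)+\mathbb P(E^c)B+\mathbb P(E)\,I(\mathbf Z;M\mid E).$$

The first two terms are at most $(B+q+1)e^{-q}$ together. Mutual information is at most the mean divergence from any fixed reference law. So the third term is at most

$$\mathbb E\big[1_ED(P_{M|\mathbf Z}\|P_M^0)\big]\le C\,\mathbb E^0D(P_{M|\mathbf Z}\|P_M^0)=C\,I^0(\mathbf Z;M).$$

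**Step 3. Averaging over subspaces.** It remains to show that

$$I^0(\mathbf Z;M\mid\mathbf G)\le2\|\mathbb E\,\mathbf G\mathbf G'\|\,I_0. \tag{A.3}$$

When $\rho=0$, the vectors $\mathbf y$ and $\mathbf Z$ are jointly Gaussian given $\mathbf G$, with standard marginals and cross-covariance $\mathbf G$. Draw independent copies $\mathbf G_1,\dots,\mathbf G_n$ and condition on them. Let $\boldsymbol\xi=(\mathbf y,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n)$ be standard Gaussian, generate $M$ from $\mathbf y$, and set

$$\mathbf P_j\boldsymbol\xi=\mathbf G_j'\mathbf y+(I-\mathbf G_j'\mathbf G_j)^{1/2}\boldsymbol\zeta_j.$$

Then $(\mathbf P_j\boldsymbol\xi,M)$ has the null law of $(\mathbf Z,M)$ given $\mathbf G=\mathbf G_j$. Also $\mathbf P_j\mathbf P_j'=I$ and $\sum_j\mathbf P_j'\mathbf P_j\preceq\Lambda I$, with $\Lambda=2+2\|\sum_j\mathbf G_j\mathbf G_j'\|$. Apply (A.1) to the law of $\boldsymbol\xi$ given $M$, and average over $M$:

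$$\sum_{j\le n}I(\mathbf P_j\boldsymbol\xi;M)\le\Lambda\,I(\boldsymbol\xi;M)=\Lambda I_0.$$

Divide by $n$ and let $n\to\infty$. The law of large numbers gives (A.3). Combining it with (A.2) and Step 2 proves (b). □

### A.2 A prior on mispricing

Let $k=h^{-s}$, where $1/h$ is an integer. Fix an integer $Q\ge d$, to be specified in Lemma A.2. Choose a nonzero smooth function $\psi$, compactly supported in $(0,1)^s$, with $|\psi|\le1$ and with all moments of order less than $Q$ equal to zero.

Write $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})\in\mathbb R^s\times\mathbb R^{d-s}$ and define the index

$$\mathbf u(\mathbf x)=\mathbf x^{(1)}+\mathbf A\mathbf x^{(2)}+\boldsymbol\tau.$$

The entries of $\mathbf A$ are independent, with a fixed smooth density supported in $[-1,1]$. The shift $\boldsymbol\tau$ is independent and uniform on $[0,1]^s$. Put $\omega=(\mathbf A,\boldsymbol\tau)$.

For $l\in\{0,\dots,1/h-1\}^s$, let $\psi_l(\mathbf x)$ be the $1$-periodic extension of $\psi(\cdot/h-l)$, evaluated at $\mathbf u(\mathbf x)$. With independent uniform signs $\theta_l$, set

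$$g=\epsilon\sum_l\theta_l\psi_l,\qquad\epsilon=c_1k^{-\nu}. \tag{A.4}$$

For a small constant $c_1\le1$, we have $g\in\mathcal G_{\rm ind}$ and $|g|\le\epsilon$.

For uniform $\mathbf x$, the variable $\mathbf u(\mathbf x)$ modulo one is uniform and independent of $\mathbf x^{(2)}$. Hence $g$ is orthogonal to $g_\beta^0$, so $(g,g_\beta^0,\mathbf F^0)\in\Theta$. The $\psi_l$ have disjoint supports of measure at most $1/k$, and $\|\psi_l\|^2=c_\psi/k$ with $c_\psi=\int\psi^2\le1$.

Define $\mathcal K(\mathbf x,\tilde{\mathbf x})=\mathbb E_\omega\sum_l\psi_l(\mathbf x)\psi_l(\tilde{\mathbf x})$, and let $\mathbf K_t$ be the $N\times N$ matrix with entries $\mathcal K(\mathbf x_{it},\mathbf x_{jt})$.

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, $Q$ can be chosen so that:*

*(a) $\iint\mathcal K^2\le Ch^d$.*

*(b) If $k^{4\nu+1}\ge N^2$, then for each fixed $b$ there is $C$ such that $\mathbb P(\|\mathbf K_t\|>C)\le N^{-b-1}$. Also, $\|\mathbf K_t\|\le N$ always.*

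*Proof.* Let $z=|\mathbf x^{(2)}-\tilde{\mathbf x}^{(2)}|_\infty$. Let $\delta$ be the larger of $z$ and the sup-distance from $\mathbf x^{(1)}-\tilde{\mathbf x}^{(1)}$ to $\mathbb Z^s$. We claim that

$$|\mathcal K(\mathbf x,\tilde{\mathbf x})|\le C(1+\delta/h)^{-Q}. \tag{A.5}$$

Since $|\mathcal K|\le1$, we may assume $\delta>2h$. Integrating over $\boldsymbol\tau$ gives

$$\mathcal K(\mathbf x,\tilde{\mathbf x})=\sum_{\mathbf j\in\mathbb Z^s}\mathbb E_{\mathbf A}\,\chi\Big(\frac{\mathbf u(\mathbf x)-\mathbf u(\tilde{\mathbf x})+\mathbf j}{h}\Big),\qquad\chi(\mathbf v)=\int\psi(\mathbf w)\psi(\mathbf w-\mathbf v)\,d\mathbf w.$$

The function $\chi$ is supported in $[-1,1]^s$, and its moments of order less than $Q$ vanish. Only a bounded number of $\mathbf j$ contribute.

If $z<\delta/(2d)$, then $\mathbf u(\mathbf x)-\mathbf u(\tilde{\mathbf x})$ is farther than $\delta/2>h$ from $\mathbb Z^s$, so $\mathcal K=0$. Otherwise this difference has a density whose derivatives of order $Q$ are $O(z^{-s-Q})$. A Taylor expansion of the density bounds each term by $C(h/z)^{s+Q}$. This proves (A.5).

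For fixed $\mathbf x$, the set $\{\tilde{\mathbf x}:\delta\le r\}$ has measure $O(r^d)$. Together with (A.5) and $Q\ge d$, this gives (a).

For (b), note that $h\le N^{-2/(4\kappa+s)}$ and $2d/(4\kappa+s)>1$. So there are fixed $\eta_1,\eta_2>0$ such that $r=N^{-(1+\eta_1)/d}$ satisfies $h/r\le N^{-\eta_2}$. Take $Q\ge1/\eta_2$. Then pairs with $\delta>r$ contribute $O(1)$ to each absolute row sum of $\mathbf K_t$. The probability that some asset has $\ell$ others with $\delta\le r$ is at most $N(CN^{-\eta_1})^\ell$, which is below $N^{-b-1}$ for a large constant $\ell$. The norm of a symmetric matrix is at most its largest absolute row sum, so (b) follows. □

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

**Proposition A.1.** *Suppose Assumptions 4.1 and 4.2 hold. Fix $\eta>0$ and $b\ge1$, and let $k\le N^{1-\eta}$ be the $s$-th power of an integer. For $c_1$ small enough, the average squared error under the prior (A.4) is at least $ck^{-2\nu}$ in each of the following cases:*

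*(i) the estimator is arbitrary and $k^{2\nu+1}\ge NT$;*

*(ii) the procedure has capacity $B$ and $k^{2\nu+2}\ge NTB$;*

*(iii) the procedure has capacity $B\le N^b$, $k^{2\nu+1}\ge T(1+\mathsf{Mem})$ and $k^{4\nu+1}\ge N^2\log N$.*

*Proof.* **Step 1. Reduction.** In case (i), put $M_t=\mathbf y_t$. Reveal $\omega$ to the second stage. The summaries are independent given $(\boldsymbol\theta,\omega,W)$, so

$$I(\boldsymbol\theta;M_1,\dots,M_T\mid\omega,W)\le\sum_t\mathcal I_t,\qquad\mathcal I_t=I(\boldsymbol\theta;M_t\mid\omega,W).$$

Suppose that $\sum_t\mathcal I_t\le k/8$. Apply Fano's inequality to each coordinate, and use the independence of the signs and the concavity of entropy. It follows that any estimate of $\boldsymbol\theta$ makes at least $k/4$ errors in expectation.

Take $\widehat\theta_l$ to be the sign of $\langle\widehat g_\alpha,\psi_l\rangle$. By Bessel's inequality, each error contributes at least $\epsilon^2c_\psi/k$ to the loss. The average loss is then at least $c_\psi\epsilon^2/4$. It remains to bound $\sum_t\mathcal I_t$.

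In case (i), the Gaussian divergence from $\vartheta_0$ gives $\mathcal I_t\le N\epsilon^2/2$. The sum is at most $c_1^2k$.

**Step 2. Applying Lemma A.1.** Let $\boldsymbol\Psi_t$ be the $N\times k$ matrix with entries $\psi_l(\mathbf x_{it})$. Its columns have disjoint supports, so $\|\boldsymbol\Psi_t\|^2$ is at most the largest number of assets in one of the $k$ cells. By the Chernoff bound,

$$\mathbb P(\|\boldsymbol\Psi_t\|^2>2N/k)\le ke^{-N/(3k)}.$$

Information about $\boldsymbol\theta$ never exceeds $k$. These exceptional events therefore contribute at most $Tk^2e^{-N/(3k)}=o(1)$ to $\sum_t\mathcal I_t$.

Condition on $W$. Set $\mathbf G=\sqrt{k/(2N)}\,\boldsymbol\Psi_t$ outside the exceptional event and $\mathbf G=0$ on it, and put $\rho^2=2N\epsilon^2/k$. Outside that event, $\mathbf y_t$ minus its known factor component equals $\rho\mathbf G\boldsymbol\theta+\mathbf e_t$. The first stage does not observe $\omega$, so Lemma A.1 applies.

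In case (ii), part (a) gives

$$\sum_t\mathcal I_t\le8NTB\epsilon^2/k+o(1)\le8c_1^2k+o(1).$$

**Step 3. Case (iii).** Take $q=(b+2)\log N$. Then $q\le k$, and $k\rho^4q\le4c_1^4(b+2)\le1$ for small $c_1$. Moreover,

$$\rho^2\|\mathbb E_\omega\mathbf G\mathbf G'\|\le\epsilon^2\|\mathbf K_t\|,\qquad\rho^2(B+q)e^{-q}\le\epsilon^2.$$

Let $I_{0,t}(W)\le N^b$ be the information between $\mathbf e_t$ and $M_t$ under $\vartheta_0$ at the given value of $W$. By Lemma A.2(b),

$$\mathbb E\big[\|\mathbf K_t\|\,I_{0,t}(W)\big]\le C\,\mathbb EI_{0,t}(W)+1.$$

Lemma A.1(b) now gives

$$\sum_t\mathcal I_t\le C\epsilon^2T(1+\mathsf{Mem})+o(1)\le Cc_1^2k+o(1),$$

where $C$ does not depend on $c_1$. In all three cases the sum is at most $k/8$ when $c_1$ is small. □

**Proof of Theorem 4.1.** In each use of Proposition A.1 we take the smallest $k$ that meets the stated conditions. Rounding up to an $s$-th power changes it by a bounded factor.

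Since $a<2\nu$, the choice in case (i) satisfies $k\le N^{1-\eta}$ for some fixed $\eta>0$. Every estimator therefore has risk at least

$$c\,\mathcal R(NT). \tag{A.6}$$

This proves the first claim when $\mathsf{Mem}>N$. When $\mathsf{Mem}\le N$, use case (iii), for which $k^{2\nu+1}\asymp N_*+T(1+\mathsf{Mem})$. Here $k\le N^{1-\eta}$ follows from $a<2\nu$ and $\nu>1/4$.

The second claim follows from $\mathsf{Mem}\le B$ when $B\le N$, and from (A.6) when $B>N$. The prior keeps the loadings and factors fixed, which proves the last statement. □

**Proof of Corollary 4.1.** Given the characteristics, the rounded vector is determined by comparing $N$ fitted values with at most $N^b$ thresholds. By Sauer's lemma, there are at most $(N^{b+1}+1)^p$ patterns of comparisons. The capacity is thus at most $(b+2)p\log N$, and Theorem 4.1 applies. □

### A.4 Proofs of Theorem 4.2 and Corollary 4.2

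**Lemma A.3.** *Under Assumption 4.1, the estimator (3.1) satisfies, uniformly over $\Theta$,*

$$\mathbb E\|\widehat g_\alpha-g_\alpha\|^2\le C\sum_{j=0}^J\mathbb E\|\widehat\mu_j-\mu_j\|^2+CTe^{-cN}.$$

*Proof.* If the net defining $\boldsymbol\phi$ is fine enough, then $\boldsymbol\Gamma=\int\boldsymbol\phi g_\beta'$ has $K$-th singular value at least $\sqrt{c_0}/2$. Write

$$\mathbf w_t=\int\boldsymbol\phi g_\alpha+\boldsymbol\Gamma\mathbf F_t+\mathbf d_t.$$

For any prescribed small constant, the grid can be chosen so that $\max_t|\mathbf d_t|$ is below it with probability at least $1-CTe^{-cN}$. This follows from sub-Gaussian concentration.

We have $(\mu_1,\dots,\mu_J)'=\mathbf Hg_\beta$, where

$$\mathbf H=\boldsymbol\Gamma\mathbf S_F+\frac1T\sum_t\mathbf d_t(\mathbf F_t-\bar{\mathbf F})'.$$

On the event above, the operator $\boldsymbol\mu:\mathbf a\mapsto\sum_{j\ge1}a_j\mu_j$ thus has rank $K$ and $K$-th singular value at least $c$. Its range is the span of $g_\beta$. Let $\Pi$ be the projection on this span, and define $\widehat{\boldsymbol\mu}$ from the estimates in the same way.

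The $(K+1)$-th singular value of $\widehat{\boldsymbol\mu}$ is at most $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|$, so $\|(I-\widehat\Pi)\boldsymbol\mu\|\le2\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|$. The two projections have the same rank, and hence

$$\|\widehat\Pi-\Pi\|=\|(I-\widehat\Pi)\Pi\|\le C\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|.$$

Since $g_\alpha=(I-\Pi)\mu_0$, we always have $\|\widehat g_\alpha-g_\alpha\|\le\|\widehat\mu_0-\mu_0\|+C\|\widehat\Pi-\Pi\|$. Outside the event, use $\|\widehat\Pi-\Pi\|\le1$. □

**Lemma A.4.** *Let $(\mathbf x_l,z_l)$, $l\le n$, be independent, with $\mathbf x_l$ uniform and with $z_l$ having bounded sub-Gaussian norm given $\mathbf x_l$. Suppose that $\mu=n^{-1}\sum_l\mathbb E[z_l\mid\mathbf x_l=\cdot]$ belongs to $\mathcal G^+$. Then least squares satisfies $\mathbb E\|\widehat\mu-\mu\|^2\le C\mathcal R(n)$.*

*Proof.* This is the standard argument for a finite sieve. For $g$ in the net, the excess empirical loss $L_g$ is the average of

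$$\xi_l=(\mu-g)(\mathbf x_l)\{2z_l-g(\mathbf x_l)-\mu(\mathbf x_l)\}.$$

We have $\mathbb EL_g=\|g-\mu\|^2$ and $\mathbb E|\xi_l|^m\le m!\,C^m\|g-\mu\|^2$ for $m\ge2$. By (2.2), the logarithm of the size of the net is at most $Cn\mathcal R(n)$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-q}$,

$$\big|L_g-\|g-\mu\|^2\big|\le\tfrac12\|g-\mu\|^2+C\{\mathcal R(n)+q/n\}$$

for every $g$ in the net. Compare the minimizer with the net point closest to $\mu$, and integrate over $q$. □

**Proof of Theorem 4.2.** We first check the capacity of Algorithm 3.1. For an integer $C_1$, there are at most $2^{(C_1+2)n}$ vectors in $\mathbb Z^n$ with $\ell_1$ norm at most $C_1n$. The vector $\mathbf w_t$ takes a bounded number of values. So the capacity is at most $B$ when the constant in $n$ is small.

Since $\mathbb Ee^{|\tilde y_{it}|}$ is bounded, a large $C_1$ makes the probability that zeros are ever substituted at most $Te^{-n}$. This is negligible, because $B\ge\log^2N$ and the estimates are bounded. We may therefore analyze the algorithm without the substitution.

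Condition on the weights, which use only the assets $i>N/2$. By Assumption 4.3, the pairs $(\mathbf x_{it},v_{tj}\tilde y_{it})$, for $i\le n$ and $t\le T$, are independent. Randomized rounding is unbiased, so their regression functions average to $\mu_j$. Lemmas A.3 and A.4 give

$$\mathcal E(B)\le C\mathcal R\big(T\min(B,N)\big)\qquad\text{for all }B\ge\log^2N. \tag{A.7}$$

Together with (A.6) and Theorem 4.1, this proves both rate statements and the sufficiency in (i).

If a risk is $O(\mathcal R(NT))$, Theorem 4.1 forces $N_*+TB\ge cNT$ in (i) and $N_*+T(1+\mathsf{Mem})\ge cNT$ in (ii). Since $N_*=o(NT)$, the remaining claims follow. □

**Proof of Corollary 4.2.** For the upper bound, use either the zero estimator or (A.7).

For the lower bound, take the smallest $s$-th power $k$ with $k^{2\nu}\ge N$ and $k^{2\nu+1}\ge2T\min(B,N)$. Then $k^{4\nu+1}\ge N^2\log N$. Also $k\le N^{1-\eta}$, because $\nu>1/2$ and $a<2\nu$. The prior satisfies $N\|g\|^2\le1$. Apply case (iii) of Proposition A.1 if $B\le N$, and case (i) otherwise. □

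### A.5 Proof of Theorem 4.3

**Step 1. Lower bound.** Theorem 4.1 and (A.6) give the last two terms of $\Delta(B)$. For $B\le N$, case (ii) of Proposition A.1 gives the first term. It applies because $k\le CN^{(2+a)/(2\nu+2)}$. For $B>N$, the first term is at most $\mathcal R(NT)$, since $T\le N^{2\nu}$.

**Step 2. Capacity of Algorithm 3.2.** Take

$$k=\min\big\{N^{2/(4\nu+1)},\ (NT)^{1/(2\nu+1)},\ (NTB)^{1/(2\nu+2)}\big\}.$$

Then $N^{1/(2\nu+1)}\le k\le N$. Storing the pilot, the selected space, the retained entries and the weights requires capacity at most

$$C\{N^{1/(2\nu+1)}+(1+\ell)\log N\}.$$

This is at most $B$ when the constant in $\ell$ is small.

**Step 3. Selection error.** Put $r_t=m_t-\tilde m_t$. Lemma A.4 gives $\mathbb E\|r_t\|^2\le C\mathcal R(N)\le Ck/N$.

Condition on the pilot, and let $\Pi_V$ be the projection on $V$. The residuals have bounded conditional second moments. For a block of size $m$, the vector $\widehat{\mathbf a}_V(S)$ therefore has covariance at most $(C/m)I$. Its mean is the coefficient vector of $\Pi_Vr_t$. Each inner product in S2 thus has mean $\|\Pi_Vr_t\|^2$ and variance at most $C(k/m^2+\|r_t\|^2/m)$, where $m\asymp N/\log N$.

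Apply Chebyshev's inequality to each pair of blocks and Hoeffding's inequality across the pairs. With probability at least $1-1/N$, all the medians are within $C(\sqrt k/m+\|r_t\|/\sqrt m)$ of their targets. Since $\|r_t-\Pi_Vr_t\|^2=\|r_t\|^2-\|\Pi_Vr_t\|^2$ and $r_t$ is bounded,

$$\mathbb E\|r_t-\Pi_{\widehat V}r_t\|^2\le C\Big(k^{-2\nu}+\frac{\sqrt k\log N}{N}\Big). \tag{A.8}$$

**Step 4. Averaging.** On the third part, $\mathbb E|\widehat{\mathbf a}_{\widehat V}|^2\le Ck/N$, and the second moment given S1 and S2 is bounded. Truncation and rounding change the conditional mean by $O(1/N)$ and do not increase the norm. The random choice of entries preserves the mean and multiplies the second moment by at most $C(1+k\log N/B)$.

Condition on the weights and on S1 and S2 in all periods. The functions $\widehat m_t-m_t$ are then independent, with means within $O(1/N)$ of $\Pi_{\widehat V}r_t-r_t$. The weights are bounded, so (A.8) gives

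$$\mathbb E\|\widehat\mu_j-\mu_j\|^2\le C\Big(k^{-2\nu}+\frac{\sqrt k\log N}{N}+\frac{k}{NT}+\frac{k^2\log N}{NTB}\Big)\le Ck^{-2\nu}\log N.$$

By Lemma A.3,

$$\mathcal E(B)\le C\big\{(NTB)^{-\nu/(\nu+1)}+\mathcal R(N_*)+\mathcal R(NT)\big\}\log^{3/2}N.$$

This is the required bound when $TB\le N_*$. When $TB>N_*$, use (A.7). □

### A.6 Proof of Theorem 4.4

Use the prior (A.4) with the smallest $s$-th power $k$ such that $k^{4\nu+1}\ge N^2$. Then $k\le N$ and $Th^{d/2}\le1$. Write $\mathbb E_g$ for expectation under $(g,g_\beta^0,\mathbf F^0)$.

Suppose the risk is at most $c_2\epsilon^2$, for a small constant $c_2$. The bias has norm at most $\sqrt{c_2}\,\epsilon$ both at $g$ and at zero. Hence, for every $g$ in the prior,

$$\langle\mathbb E_g\widehat g_\alpha-\mathbb E_0\widehat g_\alpha,\ g\rangle\ge c_\psi\epsilon^2/2. \tag{A.9}$$

Let $V_t=\mathbb E_0\|\widehat g_t-\mathbb E_0\widehat g_t\|^2$. Independence over time gives $T^{-1}\sum_tV_t\le c_2T\epsilon^2$.

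Let $L_{t,g}$ be the likelihood ratio of the period-$t$ data. The left side of (A.9) equals

$$\frac1T\sum_t\mathbb E_0\langle\widehat g_t-\mathbb E_0\widehat g_t,\ L_{t,g}\,g\rangle.$$

Average over the prior and apply the Cauchy–Schwarz inequality. With $\tilde g$ an independent copy of $g$, we obtain

$$\frac{c_\psi^2\epsilon^4}{4}\le c_2T\epsilon^2\,\mathbb E\big[\langle g,\tilde g\rangle\,\Xi\big],\qquad\Xi=\mathbb E_0L_{t,g}L_{t,\tilde g}=\Big(\int e^{g\tilde g}\Big)^N. \tag{A.10}$$

We have $\Xi\le\exp(N\langle g,\tilde g\rangle+N\epsilon^4)$ and $N\epsilon^4\le k/N\le1$. Integrating over the signs of $g$ and using Bessel's inequality,

$$\mathbb Ee^{2N\langle g,\tilde g\rangle}\le\mathbb E\exp\Big(2N^2\epsilon^2\sum_l\langle\psi_l,\tilde g\rangle^2\Big)\le e^{2N^2\epsilon^4/k}\le e^2.$$

Thus $\mathbb E\,\Xi^2\le e^4$. By Lemma A.2(a), $\mathbb E\langle g,\tilde g\rangle^2=\epsilon^4\iint\mathcal K^2\le C\epsilon^4h^d$. The right side of (A.10) is therefore at most

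$$Cc_2\epsilon^4Th^{d/2}\le Cc_2\epsilon^4.$$

This is a contradiction when $c_2$ is small. Since $\epsilon^2\asymp N^{-4\nu/(4\nu+1)}$, the theorem follows. □
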